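# A Sharp Moment Threshold for the Beta Mixture Test of Normality

Claude

*Autonomous unpublished manuscript*

**Summary.** Robert and Rousseau test a parametric family by fitting a Beta mixture to the probability transform of the data. Their theory requires a compact parameter set and a finite Kullback divergence. We remove both requirements for the normal family, keeping their prior on the Beta parameters and using a prior on the normal scale with at least polynomial tails. Under mild conditions on the weights and on the (unbounded) number of components, the posterior is almost surely Hellinger consistent at a density of finite entropy if and only if that density has a finite moment of an explicit order $\nu<2$. Their hyperparameters give $\nu=2/3$. If the tails are polynomially heavier and the logarithmic moment is finite, the posterior expected distance to the normal family tends to zero. Finally, for the mixture prior of their simulations and the right Haar prior on the normal parameters, we exhibit a bounded density against which the conditional predictive p-value has vanishing power at all sufficiently small levels.

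*AMS classification.* Primary 62G20. Secondary 62F15, 62G10.

*Keywords:* Beta mixture, conditional predictive p-value, heavy tails, posterior inconsistency, test of normality

## 1. Introduction

One expects a goodness of fit test to reject most readily when the data are grossly at odds with the model. We examine this expectation for the procedure of Robert and Rousseau *[hereafter RR]*. Following Verdinelli and Wasserman (1998), they embed a family $\mathcal F=\{f_\theta\}$ in the densities $f_\theta\,g_\psi(F_\theta)$, where $g_\psi$ mixes the uniform density with $K$ Beta densities. Their statistic is
$$H(X^n)=E[d(f,\mathcal F)\mid X^n],\qquad d(f,g)=\|\sqrt f-\sqrt g\|_2 .$$
It is either compared with a fixed threshold, which gives a Bayes rule, or calibrated by the conditional predictive p-value $p_{cpred}$. This is the null probability of a value at least as large, given the maximum likelihood estimator.

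RR prove consistency when $\theta$ ranges over a compact set and the true density $f_0$ has finite Kullback divergence from the family. They regard the second condition as indispensable, and cite Cauchy data tested for normality as a case that it excludes. We show that, for the full normal family, the actual boundary is a moment of order
$$\nu=\frac1\kappa,\qquad \kappa=\frac12+\frac1{c_0}+\frac1{2c_1},\tag{1}$$
where $c_0,c_1$ are two exponents in their prior. Under the conditions of Section 2.1, a density with finite entropy and a finite moment of order $\nu$ is estimated consistently. For RR's exponents this includes the Cauchy density. Without that moment, consistency fails. For polynomially heavier tails with a finite logarithmic moment, the posterior even concentrates near $\mathcal F$. We also give an example in which calibration does not repair the test.

The exponent (1) has a simple origin. At a log-prior cost of order $n$, a component can be $n^{1/(2c_0)}$ times narrower than $f_\theta$, or $n^{1/(2c_0)+1/(2c_1)}$ times wider. At a log-likelihood cost of order $n$, the wide component can absorb an observation $\sqrt n$ standard deviations away. The model can thus fit both the centre of the sample and its extremes as long as $\max|X_i|=o(n^\kappa)$.

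The closest positive results rest on the Kullback support condition of Schwartz (1965) or its quantitative versions. They include RR, Rousseau (2010) for Beta mixtures, Tokdar, Jiang and Cunningham (2022) for transforms of a heavy-tailed family, and arXiv:2612.37389 for normal mixtures. Kleijn and Zhao (2013) give other sufficient criteria. Here, if $f_0$ has infinite variance, its divergence from every density of the full model is infinite. On the negative side, Diaconis and Freedman (1986) and Barron, Schervish and Wasserman (1999) give classical examples of inconsistency, and Li, Lin and Dunson (2015) show that mixtures can misestimate a tail index. We know of no earlier necessary and sufficient condition for the present model, nor of an example in which its posterior is attracted to a false null.

Section 2 describes the prior and gives bounds on the mixtures. Section 3 states the three theorems, which are proved in the appendices.

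## 2. Beta mixtures around the normal family

### 2.1. The prior

Let $\theta=(\mu,\sigma)\in\mathbb R\times(0,\infty)$ and let $f_\theta$ be the $\mathcal N(\mu,\sigma^2)$ density. Write $\varphi,\Phi$ for the standard normal density and cdf, and $g_{a,b}$ for the $Be(a,b)$ density. Then $h_{a,b}=\varphi\,g_{a,b}(\Phi)$ is the beta-normal density of Eugene, Lee and Famoye (2002). The full model is
$$f_{\theta,\psi}(x)=\frac1\sigma h_\psi\Big(\frac{x-\mu}\sigma\Big),\qquad h_\psi=\sum_{j=0}^KW_jh_{a_j,b_j},$$
with $a_0=b_0=1$, $W_0=p_0$ and $W_j=(1-p_0)p_j$ for $j\ge1$.

The priors $\Pi_0$ on $\theta$ and $\Pi_1$ on $\psi$ are independent, and $p_0$ is independent of the rest of $\psi$. Given $K$ and the weights, the pairs $(a_j,b_j)$ are iid from RR's prior (7). With $\alpha=a+b$, its density is
$$q(a,b)\propto\frac{1-e^{-\beta_1|\alpha-2|^{c_3}-\beta_2|a/\alpha-1/2|^{c_4}}}{\alpha}\,e^{-V(a,b)},\qquad V(a,b)=\frac{\tau_0}2\alpha^{c_0}+\frac{\tau_1}{(ab)^{c_1}},$$
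all hyperparameters being positive. We use the following conditions.

**P1** $E[C^K]<\infty$ for every $C>0$.

**P2** For each $\eta\in(0,1/2)$ there is $C$ such that, for every $k\ge1$ and every probability vector $(w_0,\dots,w_k)$,
$$\Pi_1\{K=k,\ W_j\ge(1-\eta)w_j\text{ for all }j\}\ge\exp(-Ck^C).$$

**P3** $\Pi_0$, proper or not, has a density at most $C/\sigma$, and $\Pi_0\{|\mu|\le1,\ t\le\sigma\le2t\}\ge t^{-C}$ for large $t$.

Condition (5) of RR implies **P1**. Condition **P3** covers the normal–inverse-gamma priors and the right Haar prior $d\mu\,d\sigma/\sigma$.

The *simulation prior* of RR has $c_0=c_3=c_4=2$, $c_1=1$, $p_0\sim Be(0.8,1.2)$ and $p_j\propto\omega_j$ with independent $\omega_j\sim Be(1,j)$. It satisfies **P2** when $K$ is Poisson, conditioned to be positive. To see this, confine $p_0-(1-\eta)w_0$ to $[0,\eta]$ and each $\omega_j-w_j/\{2(1-w_0)\}$ to $[0,\eta/(2k)]$; no constraint on $\omega$ is needed if $w_0=1$. When $K$ is uniform on $\{1,\dots,K_{\max}\}$, as in RR, **P2** holds for $k\le K_{\max}$.

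We call $U(\psi)=\sum_{j\ge1}V(a_j,b_j)$ the *cost* of $\psi$. By **P1**,
$$E\,e^{(1-\eta)U}<\infty\quad\text{for every }\eta>0.\tag{2}$$
We write $L=\prod_{i\le n}f_{\theta,\psi}(X_i)$, $D_n(\theta)=\int L\,d\Pi_1$ and $D_n=\int D_n(\theta)\,d\Pi_0$. The positive constants $c,C$ may change from line to line, but depend neither on $n$ nor on the sample.

### 2.2. Bounds on the components

Put $m=a\wedge b$ and, for $v\ge2$,
$$A_v=v^{1/c_0},\qquad m_v=v^{-1/c_0-1/c_1}.$$
Then $A_v/m_v=v^{2\kappa-1}$, and $V(a,b)\le v$ implies $\alpha\le CA_v$ and $m\ge cm_v$. We shall use the inequality of Pólya (1949),
$$4\Phi(z)\Phi(-z)\ge e^{-2z^2/\pi}.\tag{3}$$

**Lemma 1.**

*(a) If $z^2\le4\log(e\alpha/m)$, then $h_{a,b}(z)\le C\sqrt{m\log(e\alpha/m)}$. Otherwise $h_{a,b}(z)\le C(m\wedge\sqrt m)|z|e^{-mz^2/4}$. Consequently, if $U(\psi)\le v$,*
$$h_\psi(z)\le C\sqrt{A_v}\,e^{-cm_vz^2}\ \text{ for all }z,\qquad h_\psi(z)\le C/|z|\ \text{ if }z^2\ge C\log v.\tag{4}$$

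*(b) For $a\ge1$, $h_{a,a}(z)\ge c\sqrt a\,e^{-az^2}$.*

*(c) Let $\alpha\to\infty$ with $a/\alpha$ in a compact subset of $(0,1)$. Put $z^*=\Phi^{-1}(a/\alpha)$ and $\varsigma^2=ab/\{\alpha^3\varphi(z^*)^2\}$. Then $\varsigma h_{a,b}(z^*+\varsigma t)\to\varphi(t)$, uniformly in $t$ and in $L_1$.*

*(d) Let $a,b,a',b'\in[1/N,N]$ and $a\le1\wedge a'$. For $u\le1/2$,*
$$g_{a',b'}(u)\le CN^3u^{a-1},\qquad u^{a-1}\le4N\{1+g_{a,b}(u)\}.$$

*Proof.* Write $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x}R(x)$. The function $R$ decreases, and $R(x)\ge c(1\vee x^{-1/2})$. With $\bar u=a/\alpha$, this gives
$$u(1-u)g_{a,b}(u)\le C(m\wedge\sqrt m)\Big(\frac u{\bar u}\Big)^a\Big(\frac{1-u}{1-\bar u}\Big)^b\le C(m\wedge\sqrt m)\Big(1\wedge\frac{eu}{\bar u}\Big)^a.\tag{5}$$
For (a), take $z\le0$ by symmetry. Use (5) together with $\Phi(z)\le e^{-z^2/2}$ and $\varphi(z)/\{\Phi(z)\Phi(-z)\}\le C(1+|z|)$. To deduce (4), note that $m\log(e\alpha/m)\le\alpha$, $\log(e\alpha/m)\le C\log v$ and $m_v\log v\le C$.

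Part (b) follows from (3) and $1/B(a,a)\ge c\sqrt a\,4^a$. In (c), Stirling's formula gives locally uniform convergence. Log-concavity of $h_{a,b}$ for $a,b\ge1$ makes it uniform, and Scheffé's lemma gives convergence in $L_1$.

The first bound of (d) follows from (5), after lowering the exponent $a'$ to $a$. The second is immediate for $u>1/(2N)$. For smaller $u$, use $(1-u)^{b-1}\ge1/2$ and $B(a,b)\le1/a+1/b\le2N$. □

### 2.3. Lower bounds on the marginal likelihood

**Lemma 2.** *Let $0<\eta<1/2$. The set of $(a',b')$ such that $g_{a',b'}\ge(1-\eta)g_{a,b}$ has $q$-mass at least $c\{\eta/(V+2)\}^Ce^{-V}$, where $V=V(a,b)$. Hence, if $\psi'$ has $k$ components and cost $U'$, and **P2** holds for this $k$,*
$$D_n(\theta)\ge(1-\eta)^{2n}L(\theta,\psi')\exp\{-U'-C_\eta k^{C_\eta}\log(U'+2)\}.$$

*Proof.* Consider the square $[a-\rho,a]\times[b-\rho,b]$ with $\rho=c\eta(V+2)^{-C}$. The gradients of $V$ and $\log B$ are polynomially bounded in $V+2$ there. On the square we therefore have $g_{a',b'}/g_{a,b}\ge B(a,b)/B(a',b')\ge1-\eta$, and $V$ varies by at most one. On at least half of it, $|a'+b'-2|\ge\rho/4$. This proves the first claim. Apply it to each component, and **P2** to the weights, to get the second. □

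**Lemma 3.** *Let $v\ge2$, $s\ge1$, $|\mu|\le1$ and $s\sqrt{A_v}\le\sigma\le2s\sqrt{A_v}$. There is a $\psi$ with $K\le C\log v$ and $U\le Cv$ such that*
$$f_{\theta,\psi}(x)\ge\frac cs\Big(1+\frac{|x|}s\Big)^{-C}\exp\Big(-Cv^{1-2\kappa}\frac{x^2}{s^2}\Big).\tag{6}$$
*There is also a $\psi$ with $K=3$ and $U\le Cv$ for which (6) holds when $|x|\le s$, and holds elsewhere with an extra factor $v^{-C}$.*

*Proof.* Give weight $1/4$ to the uniform component and to each of $(m_v,A_v)$ and $(A_v,m_v)$. Share the remainder, proportionally to $2^{-j}$, among the components $a=b=A_v4^{-j}$, $0\le j\le\log_4A_v$. The total cost is at most $Cv$.

Put $y=|x-\mu|/s$, so that $z=(x-\mu)/\sigma$ satisfies $z^2\le y^2/A_v$. If $y\le2\sqrt{A_v}$, there is a $j$ with $2^j\le1\vee y\le2^{j+2}$, and Lemma 1(b) gives $f\ge c4^{-j}/s$.

For $z\le0$, Lemma 1(d) gives
$$h_\psi(z)\ge cm_v\varphi(z)\Phi(z)^{m_v-1}\ge cm_ve^{-m_vz^2},$$
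and the case $z>0$ is symmetric. Thus $f\ge cs^{-1}v^{-C}e^{-m_vy^2/A_v}$ everywhere. When $y>2\sqrt{A_v}$, the factor $v^{-C}$ exceeds a fixed negative power of $y$. This proves (6). For the last statement, keep only $j=0$. □

## 3. Testing normality

### 3.1. Consistency of the posterior distribution

From now on, $X_1,X_2,\dots$ are iid with density $f_0$ and law $P_0$.

**Theorem 1.** *Assume **P1**–**P3**.*

*(i) If $\int f_0\log^+f_0<\infty$ and $\int|x|^\nu f_0<\infty$, then $E[d(f,f_0)\mid X^n]\to0$ almost surely. In particular, $H(X^n)\to d(f_0,\mathcal F)$.*

*(ii) If $\int|x|^\nu f_0=\infty$, then $\limsup_nE[d(f,f_0)\mid X^n]=\sqrt2$ almost surely.*

The value $\sqrt2$ is the largest possible Hellinger distance. For the simulation prior with Poisson $K$, a Student density is thus estimated consistently exactly when it has more than $2/3$ degrees of freedom. The proof is in Appendix B. It replaces the usual Kullback neighbourhood by a set that moves with $n$, on which $\sigma\to\infty$.

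### 3.2. The Bayes rule

Beyond the threshold, the posterior can be described more precisely.

**Theorem 2.** *Assume **P1**, **P3**, and **P2** for $k\le3$. Suppose that $\int\log(1+|x|)f_0<\infty$, and that $P_0(|X|>x)\ge x^{-\gamma}$ for some $\gamma<\nu$ and all large $x$. Then, almost surely,*
$$H(X^n)\to0\qquad\text{and}\qquad E[d(f,f_0)\mid X^n]\to\sqrt2.$$

Every Bayes rule with a fixed positive threshold therefore ends up accepting normality. With RR's exponents, this happens for the Lévy distribution and for every stable law of index below $2/3$.

The extreme observations force $\sigma$ to be so large that the rest of the sample looks like a single point. Nearly all the weight then goes to one component, made as narrow as the prior allows, and by Lemma 1(c) such a component is nearly normal. Appendix C gives the proof.

### 3.3. The conditional predictive p-value

Take $\Pi_0=d\mu\,d\sigma/\sigma$. Then $H$ depends only on the standardised residuals. Under normality these are independent of the maximum likelihood estimator and have a fixed law $Q_0$. Hence $p_{cpred}=Q_0\{H\ge H(X^n)\}$ is an exact p-value.

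Under **P1** and **P2**, Theorem 1 shows that $p_{cpred}\to0$ almost surely at every non-normal density satisfying (i). For the simulation prior with Poisson $K$, the test is thus consistent against the Cauchy distribution. Theorem 2 does not decide what happens beyond the threshold, because $H$ also tends to zero under the null. The next result compares the two rates.

**Theorem 3.** *Take $\Pi_0=d\mu\,d\sigma/\sigma$ and the simulation prior, with $K$ either positive Poisson or uniform on $\{1,\dots,K_{\max}\}$, $K_{\max}\ge3$. Let*
$$f_0(x)=\frac1{(e+|x|)\log^3(e+|x|)}.$$
*There is a constant $p_*>0$ such that $P_0(p_{cpred}\ge p_*)\to1$. At every level below $p_*$, the power of the test against $f_0$ tends to zero.*

The proof, in Appendix D, gives no useful numerical value of $p_*$, so we make no claim about a particular level such as $0.05$. Theorems 2 and 3 concern situations outside the hypotheses of RR, and show how far their conclusions can be extended.

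## References

Barron, A., Schervish, M.J. and Wasserman, L. (1999) The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27**, 536–561.

Berger, J.O., Pericchi, L.R. and Varshavsky, J.A. (1998) Bayes factors and marginal distributions in invariant situations. *Sankhyā A* **60**, 307–321.

Bochnak, J., Coste, M. and Roy, M.-F. (1998) *Real Algebraic Geometry*. Springer.

Chan, S., Diakonikolas, I., Servedio, R. and Sun, X. (2013) Learning mixtures of structured distributions over discrete domains. *Proc. SODA*.

Devroye, L. and Lugosi, G. (2001) *Combinatorial Methods in Density Estimation*. Springer.

Diaconis, P. and Freedman, D. (1986) On the consistency of Bayes estimates. *Ann. Statist.* **14**, 1–26.

Eugene, N., Lee, C. and Famoye, F. (2002) Beta-normal distribution and its applications. *Comm. Statist. Theory Methods* **31**, 497–512.

Hájek, J. and Šidák, Z. (1967) *Theory of Rank Tests*. Academic Press.

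Kleijn, B.J.K. and Zhao, Y.Y. (2013) Criteria for posterior consistency. arXiv:1308.1263.

Li, C., Lin, L. and Dunson, D.B. (2015) On posterior consistency of tail index for Bayesian kernel mixture models. arXiv:1511.02775.

Pólya, G. (1949) Remarks on computing the probability integral in one and two dimensions. *Proc. First Berkeley Symp.*, 63–78.

*Posterior consistency of infinite Gaussian mixtures with Kullback-Leibler support* (2026). arXiv:2612.37389.

Robert, C.P. and Rousseau, J. A mixture approach to Bayesian goodness of fit. Manuscript.

Rousseau, J. (2010) Rates of convergence for the posterior distributions of mixtures of Betas and adaptive nonparametric estimation of the density. *Ann. Statist.* **38**, 146–180.

Sampford, M.R. (1953) Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* **24**, 130–132.

Schwartz, L. (1965) On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10–26.

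Tokdar, S.T., Jiang, S. and Cunningham, E.L. (2022) Heavy-tailed density estimation. arXiv:2211.09223.

Verdinelli, I. and Wasserman, L. (1998) Bayesian goodness-of-fit testing using infinite-dimensional exponential families. *Ann. Statist.* **26**, 1215–1241.

## A. Two preliminary results

The first lemma uses the histogram device of Chan *et al.* (2013).

**Lemma 4.** *For every $f_0$ and $\varepsilon>0$, there are $\delta,c>0$ and tests of $f_0$ against $\{f_{\theta,\psi}:K\le\delta n,\ \|f_{\theta,\psi}-f_0\|_1>\varepsilon\}$ whose two error probabilities are at most $e^{-cn}$ for large $n$.*

*Proof.* We first show that every $h_{a,b}$ is within $\varepsilon/16$ in $L_1$ of a step function with $C_\varepsilon$ steps. Under $h_{a,b}$, the variable $y=\operatorname{logit}\Phi(z)$ has a log-concave density. After standardisation, such densities are unimodal, uniformly bounded and uniformly tight. They can therefore be approximated by step functions with a bounded number of steps.

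On the $z$ scale, a step becomes a multiple of $J\mathbf 1_I$, where $J=dy/dz$ is the sum of the normal hazard rates at $z$ and $-z$. We have $J\ge|z|$, and $|J'|\le1$ because the hazard rate has derivative in $(0,1)$ (Sampford, 1953). Splitting $I$ into $N$ equal parts gives an $L_1$ error of at most $|I|^2/N\le(4/N)\int_IJ$. This proves the claim.

It follows that $f_{\theta,\psi}-f_0$ is within $\varepsilon/8$ of a step function whose positivity set $A$ is a union of at most $l=C_\varepsilon\delta n+O(1)$ intervals. Under the alternative, $\int_A(f_{\theta,\psi}-f_0)\ge\varepsilon/4$. Reject when the empirical measure differs from $P_0$ by more than $\varepsilon/8$ on some union of at most $l$ intervals. These sets have VC dimension $2l$. For small $\delta$, the Vapnik–Chervonenkis inequality bounds the first error and Hoeffding's inequality the second (Devroye and Lugosi, 2001). □

Put
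$$T_n=\sum_{i\le n}X_i^2,\qquad s_n=\frac{\sqrt{T_n}}{n^\kappa},\qquad\Lambda_n=n+\log s_n+\sum_{i\le n}\log\Big(1+\frac{|X_i|}{s_n}\Big).$$
Suppose that $s_n\ge1$ and that **P2** and **P3** hold. Lemmas 2 and 3, with $v=n$ and $s=s_n$, give for large $n$
$$D_n\ge s_n^{-n}e^{-C\Lambda_n}.\tag{7}$$

**Lemma 5.** *Assume **P1** and **P3**. Almost surely, for all large $n$ such that $s_n\ge1$ and (7) holds, the posterior gives probability at least $1-3e^{-n}$ to*
$$U\le C\Lambda_n,\qquad\sup_x f\le\frac{C\sqrt{A_{\Lambda_n}}}\sigma\le\frac{C'(\Lambda_n/n)^\kappa}{s_n},\qquad L\ge s_n^{-n}e^{-C\Lambda_n}.$$

*Proof.* Let $S_n=\sum(X_i-\bar X)^2$. Eventually half of the sample lies in a fixed interval, so that $\bar X^2\le C+4S_n/n$. Since $T_n\ge n^{2\kappa}\gg n$, we get $S_n\ge T_n/6$.

Fix $\psi$ and $v\ge U\vee n$, and put $\xi=\sqrt{m_vT_n/n}/\sigma$. Then $\sqrt{A_v}/\sigma=\xi(v/n)^{\kappa-1/2}/s_n$, and (4) gives
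$$L\le s_n^{-n}\{C(v/n)^{\kappa-1/2}\,\xi e^{-c\xi^2}\}^n\exp\{-cnm_v(\mu-\bar X)^2/\sigma^2\}.$$
Integration in $\mu$ contributes a factor $C\sqrt{T_n}/(n\xi)$, and $d\sigma/\sigma$ becomes $d\xi/\xi$. Since $(v/n)^{\kappa n}\le C^ne^{v/4}$,
$$\int_{\xi\ge\xi_0}L\,d\Pi_0\le s_n^{-n}\exp(C\Lambda_n+v/4-cn\xi_0^2).\tag{8}$$
The same calculation, with $S_n$ in place of $T_n$, shows that the posterior is proper for any $n\ge2$ distinct observations.

Take $v=U\vee n$ and $\xi_0=0$. By (2) and (7), $\Pi(U>v_0\mid X^n)\le e^{C\Lambda_n-v_0/4}$ for $v_0\ge n$. Choose for $v_0$ a large multiple of $\Lambda_n$. Next apply (8) with $v=v_0$ and with $\xi_0^2$ a large multiple of $\Lambda_n/n$. This gives the first two assertions.

Finally, the same integration bounds $\int_{U\le v_0}L^{1/2}\,d\Pi_0\,d\Pi_1$ by $s_n^{-n/2}e^{C\Lambda_n}$. On the set $\{L<s_n^{-n}e^{-M\Lambda_n}\}$ we have $L\le L^{1/2}s_n^{-n/2}e^{-M\Lambda_n/2}$. Taking $M$ large gives the third assertion. □

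## B. Proof of Theorem 1

*Part (i).* We first show that
$$\liminf_n\frac1n\log\frac{D_n}{\prod f_0(X_i)}\ge0\quad\text{a.s.}\tag{9}$$
Fix a small $\eta>0$. For a finite normal mixture $f_*$ and $T>0$, set
$$\tilde f=(1-\eta)^2f_*\mathbf 1_{[-T,T]}+\eta c(1+|x|)^{-C},$$
with the constants of (6). Finite normal mixtures are dense in $L_1$, so we may let $f_*\to f_0$ almost everywhere and $T\to\infty$. Along this sequence, $\log(f_0/\tilde f)$ is bounded above by a fixed $P_0$-integrable function. By Fatou's lemma, we can fix $f_*$ and $T$ such that $\int f_0\log(f_0/\tilde f)\le4\eta$.

Let $v=\delta n$, $|\mu|\le1$ and $\sqrt{A_v}\le\sigma\le2\sqrt{A_v}$. By Lemma 1(c), each normal component of $f_*$ is uniformly approximated by a component of the model with $a,b\asymp\sigma^2$. Their total cost is at most $C_*v$, where $C_*$ does not depend on $\delta$. Give this approximation weight $1-\eta$, and give weight $\eta$ to the first mixture of Lemma 3 with $s=1$. For large $n$, the resulting density is at least $\tilde f(x)\exp(-Cv^{1-2\kappa}x^2)$, uniformly in these $\theta$. Lemma 2 and **P3** yield
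$$\log D_n\ge\sum\log\tilde f(X_i)+2n\log(1-\eta)-(C_*+C)\delta n-C(\delta n)^{1-2\kappa}T_n-o(n).$$
Since $\nu/2<1$, the Marcinkiewicz–Zygmund law gives $T_n=o(n^{2\kappa})$ almost surely. Apply the strong law, then let $\delta\to0$ and finally $\eta\to0$. This proves (9).

Since $\Pi_0$ may be improper, we condition on $X_1,X_2$. For every $\psi$,
$$\int f_{\theta,\psi}(X_1)f_{\theta,\psi}(X_2)\,\frac{d\mu\,d\sigma}\sigma=\frac1{2|X_1-X_2|}$$
(Berger, Pericchi and Varshavsky, 1998). Let $\phi_n$ be the tests of Lemma 4, based on $X_3,\dots,X_n$. By **P1**, the conditional expectation of
$$(1-\phi_n)\int_{\|f-f_0\|_1>\varepsilon}\frac{L}{\prod_{i\ge3}f_0(X_i)}\,d\Pi_0\,d\Pi_1$$
is at most $Ce^{-cn}/|X_1-X_2|$. By the Borel–Cantelli lemma, eventually $\phi_n=0$ and the integral is below $e^{-cn/2}$. Together with (9) and $d(f,f_0)^2\le\|f-f_0\|_1$, this proves (i).

*Part (ii).* The Borel–Cantelli lemma now gives $\limsup|X_n|/n^\kappa=\infty$, hence $\limsup s_n=\infty$.

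If $E\log(1+|X|)<\infty$, then $\Lambda_n=O(n)$ whenever $s_n\ge1$. Otherwise all positive moments are infinite, so $s_n\ge n$ infinitely often, and at those times $\Lambda_n\le Cn\log s_n$. In both cases, $(\Lambda_n/n)^\kappa/s_n\to0$ along a subsequence.

Along this subsequence, Lemma 5 shows that $\sup f\to0$ in posterior probability. The conclusion follows from
$$\int\sqrt{ff_0}\le\sqrt{2T\sup f}+\sqrt{P_0(|X|>T)},\qquad T>0.\tag{10}$$
□

## C. Proof of Theorem 2

Choose $\lambda>0$ with $\gamma(\kappa+2\lambda)<1$. The probabilities $P_0(\max_i|X_i|\le n^{\kappa+2\lambda})$ are summable, so eventually $s_n\ge n^{2\lambda}$.

Call $X_i$ *central* if $|X_i|\le n^\lambda$. The logarithmic moment and the strong law show that $\Lambda_n\le Cn$ eventually, and that only $o(n/\log n)$ observations are not central. The second mixture of Lemma 3 therefore suffices for (7).

By Lemma 5, with posterior probability at least $1-3e^{-n}$,
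$$U\le Cn,\qquad\sup f\le C/s_n,\qquad L\ge(c/s_n)^n,\qquad\sigma\asymp s_n\sqrt{A_n}.\tag{11}$$
The upper bound on $\sigma$ comes from $L^{1/n}\le\sup f\le C\sqrt{A_n}/\sigma$. The second limit in the theorem now follows from (10). All the estimates below are uniform on the set (11).

*Narrow components.* Write $f=\sum W_j\ell_j$, where $\ell_j(x)=\sigma^{-1}h_{a_j,b_j}((x-\mu)/\sigma)$. By (11), some central observation $x_*$ satisfies $f(x_*)\ge c/s_n$. Let $j_*$ maximise $\ell_j(x_*)$, and put $y=\ell_{j_*}(x_*)\ge c/s_n$. Call $j$ *narrow* if $\sup\ell_j\ge y/4$.

A narrow component has $\sup h_{a_j,b_j}\ge c\sqrt{A_n}$ and $\alpha\le CA_n$. Lemma 1(a) gives $m\log(CA_n/m)\ge cA_n$, whence
$$a_j\asymp b_j\asymp A_n,\qquad V(a_j,b_j)\ge cn.\tag{12}$$
By Lemma 1(c), $\ell_j$ is then within $o(1)$ in $L_1$, and within $o(1/s_n)$ uniformly, of a normal density whose standard deviation is of order $s_n$. In particular, it varies by $o(y)$ over any interval of length $o(s_n)$.

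Fix $\varepsilon\in(0,1)$. Let $\mathcal G_n$ be the part of (11) on which $j_*$ is the only narrow component and $W_{j_*}>1-\varepsilon$. We claim that
$$\Pi(\mathcal G_n\mid X^n)\ge1-Ce^{-cn}.\tag{13}$$

*Removing components.* Take $(\theta,\psi)$ in (11) but outside $\mathcal G_n$. Let $j_-$ minimise $a_j$ and $j_+$ minimise $b_j$, over $0\le j\le K$. Neither is narrow, because $a_0=b_0=1$.

Form $\psi'$ by giving weight $1-3\eta$ to $j_*$ and weight $\eta$ to each of $0,j_-,j_+$, merging repeated indices and deleting the other components. Denote its density, likelihood and cost, at the same $\theta$, by $f',L',U'$.

By Lemma 1(d) and its mirror image, $f\le\eta^{-1}n^Cf'$ everywhere. The non-central observations thus contribute at least $-o(n)$ to $\log(L'/L)$. At central observations, $f'\ge(1-3\eta-o(1))y$. There are two cases.

1. If a second narrow component exists, then $U'\le U-cn$ by (12), and $f\le(1+o(1))y$ at central observations.
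2. Otherwise $W_{j_*}\le1-\varepsilon$. Then $f\le(1-3\varepsilon/4+o(1))y$ at central observations, and $U'\le U$.

In either case, for small $\eta$, Lemma 2 gives $D_n(\theta)\ge Le^{-U+cn}$. Since $U\le Cn$, there is an $\eta'>0$ such that
$$L(\theta,\psi)\le D_n(\theta)\,e^{(1-\eta')U(\psi)-cn/2}.$$
Integrating this inequality and using (2) proves (13).

On $\mathcal G_n$ we have
$$d(f,\mathcal F)\le\sqrt{2(1-W_{j_*})}+d(\ell_{j_*},\mathcal F)\le\sqrt{2\varepsilon}+o(1).\tag{14}$$
As $\varepsilon$ is arbitrary, $H(X^n)\to0$. □

## D. Proof of Theorem 3

Here $A_n=\sqrt n$ and $\kappa=3/2$. Steps 1 and 2 show that
$$P_0\{H(X^n)\le C_*/\sqrt n\}\to1\tag{15}$$
for a constant $C_*$. Steps 3 and 4 show that $Q_0\{H>C_*/\sqrt n\}$ stays bounded away from zero.

The variable $\log(e+|X|)$ is Pareto with index 2. Theorem 2 therefore applies, and the gap between the two largest values of this variable is of order $\sqrt n$. With probability tending to one, after relabelling,
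$$|X_n|\ge e^{n^{1/3}}\big(1+\max_{i<n}|X_i|\big).$$
We work on this event, and take $\varepsilon=1/2$ in $\mathcal G_n$.

Put $z_0=-\mu/\sigma$ and $z_i=(X_i-\mu)/\sigma$. Let $(a,b)$ be the narrow component and $z^*=\Phi^{-1}(a/\alpha)$. On $\mathcal G_n$, (11), (12) and Lemma 1(c) give
$$|z_n|\asymp n^{5/4},\qquad\max_{i<n}|z_i-z_0|\le1/n,\qquad|z_0-z^*|\le Cn^{-1/4},\qquad|z_0|\le C.$$
The third bound holds because $h_{a,b}$ is at least $c\sqrt{A_n}$ at $(x_*-\mu)/\sigma$.

**1. The other components have total weight of order $1/n$.** Let $r=1-\max_{j\ge1}W_j$, which equals $1-W_{j_*}$ on $\mathcal G_n$. For $i<n$ and $j\ne j_*$ we have $\ell_j(X_i)\le y/4\le\ell_{j_*}(X_i)/2$.

By (11), $f(X_n)\ge e^{-Cn}/s_n$. By Lemma 1(a), components $0$ and $j_*$ contribute at most $e^{-cn^{5/2}}/s_n$ to this value. Hence, on $\mathcal G_n$, we have $K\ge2$ and
$$L\le2(1-r/2)^{n-1}\prod_{i<n}\ell_{j_*}(X_i)\sum_{j\ne0,j_*}W_j\ell_j(X_n).\tag{16}$$
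Define $\bar h=\int h_{a,b}\,q(a,b)\,da\,db$ and
$$I=\int\sigma^{-n}\bar h(z_n)\prod_{i<n}h_{a,b}(z_i)\,q(a,b)\,da\,db\,d\Pi_0 .$$

If $K\ge2$ and $r\le x\le1/2$, then $p_0\le x$ and $\omega_1\wedge\omega_2\le2x$. This has prior probability at most $Cx^{1.8}$. Integrating (16), first with the weights fixed, we obtain
$$\int_{\mathcal G_n}\sqrt r\,L\,d\Pi_0\,d\Pi_1\le2I\,E\big[r^{3/2}(1-r/2)^{n-1};K\ge2\big]\le CIn^{-3.3}.$$
On the other hand, restricting to $K=2$, $p_0\le1/n$, $\omega_1\ge1/2$ and $1/n\le\omega_2\le2/n$ gives
$$D_n\ge I\,E[W_1^{n-1}W_2;K=2]\ge cIn^{-2.8}.\tag{17}$$
Therefore $E[\sqrt r\,\mathbf 1_{\mathcal G_n}\mid X^n]\le C/\sqrt n$.

**2. The narrow component is within $C/\sqrt n$ of $\mathcal F$.** We first show that it is nearly symmetric. For $a\asymp b$, Stirling's formula gives
$$\max_u\sqrt{u(1-u)}\,g_{a,b}(u)=\sqrt{\alpha/(2\pi)}\,\{1+O(1/\alpha)\}.$$
Together with (3), this yields, for $a\asymp b\asymp\sqrt n$,
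$$h_{a,b}(z)\le\frac{\sqrt\alpha}\pi e^{-cz^2+C/\sqrt n}\ \text{ for all }z,\qquad h_{\alpha/2,\alpha/2}(z)\ge\frac{\sqrt\alpha}\pi e^{-C/\sqrt n}\ \text{ for }|z|\le2/n.$$

Let $\Omega$ be the supremum of $(\sqrt\alpha/\pi)^{n-1}e^{-V(\alpha/2,\alpha/2)}$ over the range of $\alpha$ allowed by (12). Note that $V(a,b)\ge V(\alpha/2,\alpha/2)$. Consider the integral of $q(a,b)\prod_{i<n}h_{a,b}(z_i)$ with respect to $(a,b)$, for $|z_n|\asymp n^{5/4}$.

- If $Mn^{-1/4}<|z_0|\le C$, its part over the range (12) is at most $\Omega e^{(C-cM^2)\sqrt n}$.
- If $|z_0|\le1/n$, the whole integral is at least $\Omega e^{-C\sqrt n}$, by the first part of Lemma 2 with $\eta=1/n$.

Now parametrise $\theta$ by $(z_0,z_n)$. Then $\sigma=X_n/(z_n-z_0)$ and $d\Pi_0=\sigma^2|X_n|^{-1}dz_0\,dz_n$. With $z_n$ fixed and $|z_n|\asymp n^{5/4}$, a bounded change in $z_0$ multiplies $\sigma^{2-n}$ by $1+o(1)$.

Consider the part of $I$ where (12) holds, $|z_n|\asymp n^{5/4}$ and $Mn^{-1/4}<|z_0|\le C$. For a large constant $M$, the two bounds above show that it is at most $e^{-\sqrt n}I$. By (16) and (17),
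$$\Pi(\mathcal G_n,\ |z_0|>Mn^{-1/4}\mid X^n)\le Cn^{2.8}e^{-\sqrt n}.$$

On the rest of $\mathcal G_n$ we have $|z^*|\le Cn^{-1/4}$, that is, $|a-b|\le C\sqrt\alpha$. Let $P$ be the second order Taylor polynomial of $\log h_{a,b}$ at zero, and put $t=\sqrt\alpha\,z$. The third and fourth derivatives of $\log\Phi$ are bounded, so
$$|\log h_{a,b}-P|\le C(|a-b||z|^3+\alpha z^4)\le C(|t|^3+t^4)/\alpha.$$
Moreover, $|(\log h_{a,b})'(0)|\le C\sqrt\alpha$ and $(\log h_{a,b})''\le-c\alpha$. Both $h_{a,b}$ and $e^P$ are thus bounded by $C\sqrt\alpha\,e^{C|t|-ct^2}$, and $\|\sqrt{h_{a,b}}-e^{P/2}\|_2\le C/\alpha$.

Normalising $e^P$ at most doubles this error. Hence $d(h_{a,b},\mathcal F)\le C/\alpha\le C/\sqrt n$. With (13), the first inequality of (14) and Step 1, this proves (15).

**3. The prior mass near $\mathcal F$.** We claim that
$$\Pi_1\{d(h_\psi,\mathcal F)\le\rho\}\le C\rho^{1.2}.\tag{18}$$
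Since $w=1-p_0\sim Be(1.2,0.8)$, it suffices to bound the conditional probability given $w$ by $C(\rho/w)^{3/2}$. We may assume that $\rho/w$ is small. Put $v=4\log(w/\rho)$. By (2), the event $\{U>v\}$ has probability at most $C(\rho/w)^2$.

Suppose that $U\le v$ and $d(h_\psi,\mathcal F)\le\rho$, and choose $\theta$ with $\|h_\psi-f_\theta\|_1\le4\rho$. Then $h_\psi$ gives mass at least $1/2$ to $[\mu-\sigma,\mu+\sigma]$, and (4) implies
$$\sigma\ge cA_v^{-1/2},\qquad|\mu|+\sigma\le v^C,\qquad\mu^2/\sigma^2\le CA_v\log v=o(v).\tag{19}$$
For the last bound, note that if $|\mu|\ge2\sigma$ and $\mu^2\ge C\log v$, the second part of (4) forces $|\mu|\le C\sigma$.

Let $\mathcal P_v$ be the set of $(\theta,a,b)$ satisfying (19) and $V(a,b)\le v$. On this set, $f_\theta(0)$ and $h_{a,b}(0)$ are at least $e^{-o(v)}$. For $|z|\le1$, the derivatives of $f_\theta(z)$ and $h_{a,b}(z)$ of any fixed order, in $z$ and in the parameters, are bounded by a power of $v$. This remains true within distance $v^{-C}$ of $\mathcal P_v$.

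We now show that, uniformly on $\mathcal P_v$ and for all $t\in\mathbb R^4$,
$$\int_0^1|t_1\partial_\mu f_\theta+t_2\partial_\sigma f_\theta+t_3\partial_ah_{a,b}+t_4\partial_bh_{a,b}|\,dz\ge e^{-o(v)}|t|.\tag{20}$$
Up to constant factors of size $e^{\pm o(v)}$, the four derivatives are
$$(z-\mu)G_1,\quad\{(z-\mu)^2-\sigma^2\}G_1,\quad\{\log\Phi(z)-e_1\}G_2,\quad\{\log\Phi(-z)-e_2\}G_2.$$
Here $G_1=e^{(2\mu z-z^2)/(2\sigma^2)}$, $G_2=e^{-z^2/2}\{2\Phi(z)\}^{a-1}\{2\Phi(-z)\}^{b-1}$, and $|e_1|,|e_2|\le v^C$.

These four functions are linearly independent for *all* real $\mu,a,b,e_1,e_2$ and $\sigma\ne0$. Indeed, by Hadamard's theorem the entire function $\Phi$ has a complex zero $\zeta$. It is simple, and $\Phi(-\zeta)=1$. Continue a linear relation analytically towards $\zeta$. Its first two terms are entire. Its last two equal $(z-\zeta)^{a-1}\{t_3\log(z-\zeta)+O(1)\}$ times a nonvanishing analytic function, which forces $t_3=0$. The point $-\zeta$ gives $t_4=0$, and then $t_1=t_2=0$.

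The Taylor coefficients at zero of the four functions are polynomials in $(\mu,\sigma,\sigma',a,b,e_1,e_2)$, on the closed algebraic set $\sigma\sigma'=1$. Their $4\times4$ minors have no common zero there. By Hilbert's basis theorem, the minors involving orders at most some fixed $N$ already have none.

A continuous semialgebraic function on a closed semialgebraic set grows at most polynomially (Bochnak, Coste and Roy, 1998, Proposition 2.6.2). We apply this to the reciprocal of the sum of the squares of those minors. On $\mathcal P_v$, the least singular value of the coefficient matrix is therefore at least $v^{-C}$.

Consequently, the linear combination in (20) has a Taylor coefficient of order at most $N$ and of size at least $e^{-o(v)}|t|$. Its $L_1$ norm on $[0,\delta]$ is then at least $(ce^{-o(v)}\delta^{N+1}-v^C\delta^{N+2})|t|$. A suitable $\delta=e^{-o(v)}$ proves (20).

On $\{U\le v\}$ we have $K\le Cv$, so some $j\ge1$ has $W_j\ge w/(Cv)$. Fix $j$ and all of $\psi$ except $(a_j,b_j)$. Cover $\mathcal P_v$ by $e^{o(v)}$ balls of radius $e^{-o(v)}$, small enough for (20) to dominate the error of linearisation in each ball.

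Suppose that two points $(\theta,a,b)$ and $(\tilde\theta,\tilde a,\tilde b)$ of one ball both satisfy $\|h_\psi-f_\theta\|_1\le4\rho$. Subtracting and applying (20), we get
$$|\theta-\tilde\theta|+W_j|(a,b)-(\tilde a,\tilde b)|\le e^{o(v)}\rho.$$
The admissible pairs $(a_j,b_j)$ thus occupy an area of at most $e^{o(v)}(\rho/w)^2$. Since $q$ is bounded and there are at most $Cv$ choices of $j$, the conditional probability is at most $(\rho/w)^{2-o(1)}$. This proves (18).

**4. The null distribution of $H$.** Let $Q_\psi$ be the law of the standardised residuals of a sample from $h_\psi$. Under the right Haar prior, the posterior of $\psi$ is proportional to $(dQ_\psi/dQ_0)\,d\Pi_1$, by the classical formula for the density of the maximal invariant (Hájek and Šidák, 1967). Also, $d(f_{\theta,\psi},\mathcal F)=d(h_\psi,\mathcal F)$. Set
$$\mathcal N=\{d(h_\psi,\mathcal F)\le2C_*/\sqrt n\},\qquad\mathcal A=\{K=1,\ (a_1,b_1)\in[2,3]^2,\ 1-p_0\le M/\sqrt n\}.$$
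We have $\Pi_1(\mathcal A)\ge c(M/\sqrt n)^{1.2}$. By (18), we can fix $M$ so that $\Pi_1(\mathcal A)\ge4\Pi_1(\mathcal N)$ for all large $n$.

On the event $\mathcal E=\{H\le C_*/\sqrt n\}$, Markov's inequality gives $\mathcal N$ posterior probability at least $1/2$. On this event, therefore,
$$\int_{\mathcal A}\frac{dQ_\psi}{dQ_0}\,d\Pi_1\le2\int_{\mathcal N}\frac{dQ_\psi}{dQ_0}\,d\Pi_1 .$$
Integrating over $\mathcal E$ with respect to $Q_0$ gives
$$\int_{\mathcal A}Q_\psi(\mathcal E)\,d\Pi_1\le2\Pi_1(\mathcal N)\le\Pi_1(\mathcal A)/2.$$
Hence some $\psi\in\mathcal A$ has $Q_\psi(\mathcal E^c)\ge1/2$. For this $\psi$ we have $\int h_\psi^2/\varphi\le1+CM^2/n$, and the Cauchy–Schwarz inequality yields
$$\tfrac14\le Q_\psi(\mathcal E^c)^2\le e^{CM^2}Q_0(\mathcal E^c).$$
Thus $Q_0\{H>C_*/\sqrt n\}\ge p_*:=e^{-CM^2}/4$ for all large $n$. Together with (15), this proves the theorem. □
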